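\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Succ}{\operatorname{Succ}}
\newcommand{\Sun}{\operatorname{Sun}}

\title{Does Memory Hasten the First Success in\\ $n$-Party Contention Resolution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{acknowledgement-based contention resolution}, $n$ anonymous devices
share a slotted channel, and each learns only the outcomes of its own
transmissions. We assume that the devices know $n$ and start together, and we
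study the time $Z$ of the first success. Wang's optimal two-party protocols for
the average and the last success use memory, whereas $\E Z$ is minimized by
tossing a fair coin in every slot. We ask whether the $n$-party version of this
rule, slotted ALOHA with probability $1/n$, can be beaten by devices that
remember their own collisions. A protocol \emph{dominates} ALOHA if it makes
$\Prob(Z>t)$ no larger for every $t$ and smaller for some $t$. This is
impossible for $n=2$, and the answer turns out not to be monotone in $n$.
\begin{description}
\item[Few devices.] For every $3\le n\le 18$, ALOHA is dominated by a protocol
that differs from it in a single slot. In particular, it does not minimize
$\E Z$.
\item[Many devices.] For all sufficiently large $n$, no protocol dominates
ALOHA. After any number of failed ALOHA slots, the constant probability $1/n$ is
the unique best rule for the next slot. The proof uses a hypercontractive
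inequality for the histories of the devices.
\item[Three devices.] For $n=3$, the least possible value of $\Prob(Z>t)$ is,
up to a factor $O(t^2)$, the inverse square of the maximum size of a
sunflower-free family on $t$ points. Hence three devices can make it
exponentially smaller than any other number $n\ge2$ of devices can, with the
possible exception of five.
\end{description}
We do not settle the intermediate values of $n$, or whether ALOHA minimizes
$\E Z$ for large $n$.
\end{abstract}

\section{Introduction}\label{sect:intro}

The first task of a group of devices sharing a channel is to get one message
through. Doing so breaks the symmetry among them, and is the basic step in
wake-up and leader election. We study this task in the model of
Wang~\cite{Wang}, which makes the following assumptions.
\begin{description}
\item[Slots.] There are $n\ge 2$ devices, which know $n$ and start in the same
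slot. In every slot each device either transmits or idles.
\item[Success.] A transmission succeeds precisely when it is the only one in its
slot.
\item[Acknowledgements.] A transmitter learns whether it succeeded. An idle
device learns nothing.
\item[Symmetry.] All devices run one protocol, using independent private
randomness.
\end{description}

Let $Z$ be the slot of the first success. Minimizing $\E Z$ is the
{\sc min} objective of~\cite{Wang}. The textbook protocol, which we call ALOHA,
transmits with probability $1/n$ in every slot, and each slot then succeeds with
probability $(1-1/n)^{n-1}$. This is plainly best if the transmission
probability may depend only on the slot number. However, a device also knows in
which slots it has collided. Given that nobody has succeeded yet, these private
histories are correlated, since every transmission was matched by another one.
Our question is whether the devices can profit from this correlation.

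\subsection{Prior Work}

ALOHA goes back to Abramson~\cite{Abramson} and, in slotted form, to
Roberts~\cite{Roberts}. Most work on the first success concerns its order of
growth when the number of participants is unknown; see Willard~\cite{Willard}
and Newport~\cite{Newport}. For known $n$ the expected time is $O(1)$, and such
bounds do not distinguish ALOHA from its competitors.

Wang~\cite{Wang} found exactly optimal protocols for $n=2$. Those for the
average and the maximum latency depend on the history. The one for {\sc min} is
ALOHA, a fact described there as folklore. Optimal protocols for $n\ge3$ are
left open. Christodoulou et al.~\cite{CGNRS} studied equilibria of selfish
devices with the same feedback.

The closest work is that of Neely~\cite{Neely}, who minimized $\E Z$ for
$n\in\{1,2,3,4,6\}$ when \emph{everyone} is told the number of transmitters in
each slot. With that feedback three users succeed sooner than two. He also
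showed that using parallel channels independently is optimal for two users but
not for three. A block of our slots resembles a set of parallel channels, so
this anticipates that three devices can beat ALOHA at a fixed deadline. We know
of no earlier result in the acknowledgement-based model that beats ALOHA for
some $n\ge4$, or that shows for some $n\ge3$ that arbitrarily long histories
cannot improve the next slot.

Families in which every $n$ sets cover some point exactly once are called
locally thin~\cite{AFK}. For $n=3$ their complements are the sunflower-free
families of Erd\H{o}s and Szemer\'edi~\cite{ES}. Our analysis for large $n$
follows the usual plan for hypercontractivity, a one-coordinate inequality and
then induction~\cite{Bonami,ODonnell}. Inequalities of this kind were applied to
players holding correlated strings by Mossel et al.~\cite{MORSS}.

\subsection{New Results}

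Say that a protocol \emph{dominates} ALOHA if $\Prob(Z>t)$ is never larger than
under ALOHA, and is smaller for some $t$. We show that such a protocol exists
for every $3\le n\le18$ (Theorem~\ref{thm:few}). For odd $n$ in this range, the
following one works once $\ell$ is large enough. Even $n$ need an additional
sign correction.

\begin{center}
\framebox{\begin{minipage}{6.1in}
{\bf Parity Contention Resolution} (odd $n$, $3\le n\le17$):
\begin{description}
\item[Step 1.] In each of the first $\ell$ slots, transmit with probability
$1/n$.
\item[Step 2.] In the next slot, transmit with probability $2/n$ if you have
collided an even number of times, and idle otherwise.
\item[Step 3.] In all later slots, transmit with probability $1/n$.
\end{description}
A device halts as soon as it succeeds.
\end{minipage}}
\end{center}

The gain can be tiny, but it rules out ALOHA as an exact optimum for {\sc min}.
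One might expect a cleverer function of a longer history to help for every $n$.
Our main theorem says otherwise. There is an absolute constant $n_0$ such that,
for $n\ge n_0$ and after any number of failed ALOHA slots, every rule other than
the constant $1/n$ strictly lowers the chance of success in the next slot
(Theorem~\ref{thm:many}). The length of the history is not bounded in terms of
$n$. It follows that, for $n\ge n_0$, ALOHA is not dominated. We also show that
it is then a local optimum for {\sc min} (Corollary~\ref{cor:many}).

Finally, we determine how much memory is worth to three devices facing a distant
deadline $t$. Let $\Sun(t)$ be the maximum size of a family of subsets of
$[t]=\{1,\dots,t\}$ that is \emph{sunflower-free}, meaning that no three
distinct members have equal pairwise intersections. The following protocol fails
with probability at most $(t+1)^2/\Sun(t)^2$, and every protocol fails with
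probability at least $2/(9\Sun(t)^2)$ (Theorem~\ref{thm:three}).

\begin{center}
\framebox{\begin{minipage}{6.1in}
{\bf Sunflower Contention Resolution} ($n=3$, deadline $t$):
\begin{description}
\item[Step 1.] Draw a set $I$ uniformly from a fixed sunflower-free family of
equal-sized subsets of $[t]$ that has as many members as possible.
\item[Step 2.] Until successful, idle in the slots of $I$ and transmit in the
others.
\end{description}
\end{minipage}}
\end{center}

Finding the best failure exponent for three devices is therefore equivalent to
finding the Erd\H{o}s--Szemer\'edi sunflower-free capacity. Known constructions
give failure probability $O(2.405^{-t})$. By comparison, three devices running
ALOHA fail with probability $1.8^{-t}$, and two devices cannot do better than
$2^{-t}$.

\paragraph{Organization.}
Section~\ref{sect:formulation} sets up the model and expands the success
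probability in terms of correlations between histories.
Section~\ref{sect:main} treats few devices (Theorem~\ref{thm:few}), many devices
(Theorem~\ref{thm:many}) and three devices (Theorem~\ref{thm:three}).
Lemmas~\ref{lem:Lambda}--\ref{lem:higher} and Corollary~\ref{cor:three} are
proved in the Appendix.

\section{Problem Formulation}\label{sect:formulation}

Slots are numbered $1,2,\dots$. Before the first success all transmissions are
collisions, so the history of a device is a binary word, with a $1$ for each
slot in which it transmitted. For our purposes a \emph{policy} is thus a
function $f:\{0,1\}^*\to[0,1]$ giving the probability of transmitting next.
Device $i$ may draw in advance the \emph{schedule} $x^i=(x^i_1,x^i_2,\dots)$
that it would follow if it always collided:
\[
\Prob(x^i_j=1\mid x^i_1,\dots,x^i_{j-1})=f(x^i_1\cdots x^i_{j-1}).
\]
The schedules are i.i.d., and $Z=\min\{j:\sum_i x^i_j=1\}$. Conversely, every
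distribution of schedules comes from a policy, so hidden internal states add no
power. Throughout, we write
\[
p=\frac1n,\qquad s=\Big(1-\frac1n\Big)^{n-1},\qquad q=1-s,\qquad
\kappa=\frac sq .
\]
As $n$ grows, $s$ decreases to $1/e$ and $\kappa$ decreases to
$1/(e-1)\approx0.58198$.

\subsection{Performance Metrics and Domination}

Let $F_f(t)=\Prob(Z>t)$ under $f$, so that $\E Z=\sum_{t\ge0}F_f(t)$. ALOHA is
the policy $f\equiv p$, for which $F_f(t)=q^t$.

\begin{definition}
A policy $f$ \emph{dominates} ALOHA if $F_f(t)\le q^t$ for all $t$, with strict
inequality for some $t$.
\end{definition}

When $n=2$, the two schedules agree on $[t]$ with probability at least
$2^{-t}=q^t$, so no policy dominates ALOHA.

Given $m\ge0$ and a \emph{rule} $h:\{0,1\}^m\to[0,1]$, consider the policy $f$
that uses $h$ in slot $m+1$ and agrees with ALOHA elsewhere. Define
$\Succ(h)=\Prob(Z=m+1\mid Z>m)$. Then $F_f(t)=q^t$ for $t\le m$, and
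$F_f(t)=q^{t-1}(1-\Succ(h))$ for $t>m$. This policy dominates ALOHA if and only
if $\Succ(h)>s$.

\subsection{Correlations Between Histories}

Run ALOHA for $m$ slots. For $0\le k\le n$ and functions $g_1,\dots,g_k$ on
$\{0,1\}^m$, define
\[
T_k(g_1,\dots,g_k)=\E\Big[\prod_{i=1}^k g_i(x^i)\Bigm| Z>m\Big],
\qquad T_k(g)=T_k(g,\dots,g),
\]
with $T_0=1$. Given $Z>m$, the columns $(x^1_j,\dots,x^n_j)$, $j\le m$, are
still independent. Each consists of $n$ Bernoulli($p$) bits conditioned on their
sum not being $1$. Hence $T_k$ is multiplicative over disjoint blocks of slots.
For $m=1$, $g_i(0)=1$ and $g_i(1)=z_i\in\mathbb C$, we have
\begin{equation}\label{eq:oneslot}
q\,T_n(g_1,\dots,g_n)=\prod_{i=1}^n(1-p+pz_i)-\frac sn\sum_{i=1}^n z_i .
\end{equation}
The expectation $\E g$ of a function of a single history always refers to
independent Bernoulli($p$) bits. Let $\chi(0)=-1/\sqrt{n-1}$ and
$\chi(1)=\sqrt{n-1}$, so that $\E\chi=0$ and $\E\chi^2=1$.

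\begin{lemma}\label{lem:moments}
The numbers $\tau_k=T_k(\chi)$ satisfy $\tau_0=1$ and
$\tau_k=(-1)^k\kappa(k-1)(n-1)^{-k/2}$ for $1\le k\le n$. In particular
$\tau_1=0$, and $T_1(g)=\E g$ for all $g$.
\end{lemma}
\begin{proof}
Without the conditioning, the product of $\chi$ over $k\ge1$ bits of a column
has mean zero. The columns with exactly one $1$ contribute
$\frac sn\chi(0)^k\big(-k(n-1)+n-k\big)=-s(k-1)\chi(0)^k$ to this mean. Remove
them and divide by $q$. Since $\tau_1=0$, the conditioning does not change the
law of a single history.
\end{proof}

\begin{lemma}\label{lem:expansion}
If $0\le\lambda<n$ and $h=(\lambda+H)/n$ is a rule, then
\[
\Succ(h)=\sum_{k=0}^n c_k(\lambda)\,T_k(H),\qquad
c_k(\lambda)=(-1)^k\binom nk n^{-k}(\lambda-k)
\Big(1-\frac\lambda n\Big)^{n-k-1}.
\]
\end{lemma}
\begin{proof}
Given the histories, the success probability is
$\sum_i h_i\prod_{j\ne i}(1-h_j)$, where $h_i=h(x^i)$. This polynomial is
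multilinear. Its mixed derivative in $k$ distinct variables at $(a,\dots,a)$ is
$(-1)^k(na-k)(1-a)^{n-k-1}$. Expand about $a=\lambda/n$ and take expectations,
using the exchangeability of the histories.
\end{proof}

\section{Contention Resolution Among $n$ Parties}\label{sect:main}

At $\lambda=1$ we have $c_0=s$, $c_1=0$ and $c_2<0$. We will see
in~\eqref{eq:T2} that $T_2(H)\ge0$, so correlations between pairs of devices can
only hurt. The question is whether correlations of higher order can outweigh
them.

\subsection{Few Devices: Dominating ALOHA}

A failed slot usually has zero or two transmitters, so the total number of
transmissions is biased towards being even. For $3\le n\le18$, this bias decays
more slowly than the correlation between the parities of any two devices.

\begin{theorem}\label{thm:few}
Let $3\le n\le18$ and $0<\delta\le1$. There are $m$ and a rule $h$ on
$\{0,1\}^m$ with $|h-p|\le\delta p$ and $\Succ(h)>s$. Consequently ALOHA is
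dominated, and does not minimize $\E Z$.
\end{theorem}

\begin{proof}
Let $\pi_k$ be the value of $T_k$ on the one-slot function $x\mapsto(-1)^x$.
By~\eqref{eq:oneslot},
\[
q\pi_k=\Big(1-\frac2n\Big)^k-s\Big(1-\frac{2k}n\Big).
\]
This is positive by Bernoulli's inequality, and strictly convex in $k$. With
$u_n=(1-2/n)^{n-1}$,
\[
q(\pi_n-\pi_2)=\Big(1-\frac2n\Big)\Big(u_n+2s-1+\frac2n\Big).
\]
The sequence $u_n$ is increasing, since
$\log u_n=-2\sum_{j\ge0}(n-1)^{-2j}/(2j+1)$. For $3\le n\le10$ we get
$u_n+2s>1/9+2/e>0.8\ge1-2/n$. For $11\le n\le18$ we get
\[
u_n+2s\ge(9/11)^{10}+2(17/18)^{17}>0.134+0.756>8/9\ge1-2/n .
\]
Thus $\pi_n>\pi_2$, and convexity gives
\begin{equation}\label{eq:parity}
0<\pi_k<\pi_n\qquad(2\le k<n).
\end{equation}

Note that $c_n(1)=(-1)^{n-1}n^{1-n}$. We claim that there are $L\ge0$ and
$a:\{0,1\}^L\to[-1,1]$ with
\begin{equation}\label{eq:sign}
c_n(1)\,T_n(a)>0 .
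\end{equation}
For odd $n$, take $L=0$ and $a=1$. For even $n\ge4$, put
$y=(n-1)\tan(\pi/n)$ and define $\varphi(0)=1$, $\varphi(1)=\mathrm{i}y$. The
number $M=1-p+\mathrm{i}py$ has argument $\pi/n$. Let $t_j$ be the value of
$T_n$ on $n-j$ copies of $\varphi$ and $j$ copies of $\bar\varphi$.
By~\eqref{eq:oneslot},
\[
qt_{n/2}=|M|^n,\qquad qt_0=-|M|^n-\mathrm{i}sy,
\]
so $|t_0|>t_{n/2}>0$. Choose $L$ with $|t_0|^L>\binom n{n/2}t_{n/2}^L$, and let
$a_\theta(x)=\operatorname{Re}\big(e^{\mathrm{i}\theta}
\prod_{j\le L}\varphi(x_j)\big)$. Then
\[
T_n(a_\theta)=2^{-n}\sum_{j=0}^n\binom nj t_j^L\,e^{\mathrm{i}(n-2j)\theta}.
\]
This real function of $\theta$ has a Fourier coefficient whose modulus exceeds
its mean, so it is negative for some $\theta$. Rescaling that $a_\theta$
gives~\eqref{eq:sign}.

Now let $m=L+\ell$ and $h=(1+H)/n$, where
\[
H(x)=\delta\,a(x_1,\dots,x_L)\,(-1)^{x_{L+1}+\dots+x_{L+\ell}}.
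\]
By Lemma~\ref{lem:expansion} and multiplicativity,
\[
\Succ(h)-s=\sum_{k=2}^n c_k(1)\,\delta^k\,T_k(a)\,\pi_k^\ell .
\]
By~\eqref{eq:parity} and~\eqref{eq:sign}, this is positive for all large $\ell$.
For odd $n$ and $\delta=1$ we obtain {\bf Parity Contention Resolution}.
\end{proof}

\begin{example}
For $n=3$ we have $\pi_2=7/15$ and $\pi_3=13/15$. With $\delta=1$ and $\ell=2$,
\[
\Succ(h)=\frac49-\frac13\Big(\frac7{15}\Big)^2+\frac19\Big(\frac{13}{15}\Big)^2
=\frac49+\frac{22}{2025}.
\]
Larger gains in expectation are possible if we give up domination. Let each of
the three devices transmit in one uniformly random slot of every block of three.
Then $F_f(1),F_f(2),F_f(3)$ are $5/9,1/3,1/9$, and $\E Z=17/8$, against $9/4$
for ALOHA.
\end{example}

\subsection{Many Devices: ALOHA Is Not Dominated}

\begin{theorem}\label{thm:many}
There is an absolute constant $n_0$ such that, for all $n\ge n_0$, all $m\ge0$
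and all rules $h:\{0,1\}^m\to[0,1]$,
\[
\Succ(h)\le\Big(1-\frac1n\Big)^{n-1},
\]
with equality only if $h\equiv1/n$.
\end{theorem}

In this subsection, including Lemmas~\ref{lem:Lambda}--\ref{lem:higher}, we
assume that $n$ exceeds a suitable absolute constant. In particular
$1/2\le\kappa\le0.585$. No constant depends on $m$ or $h$.

The functions $\chi_S(x)=\prod_{j\in S}\chi(x_j)$, $S\subseteq[m]$, form an
orthonormal basis. For a real function $g=\sum_S\hat g(S)\chi_S$ and
$\alpha>0$, define
\[
N_\alpha(g)=\sum_S\alpha^{|S|}\hat g(S)^2 .
\]
Since $\tau_1=0$, multiplicativity gives
\begin{equation}\label{eq:T2}
T_2(g)=N_\beta(g),\qquad\text{where }\beta=\tau_2=\frac\kappa{n-1}.
\end{equation}
The moments in Lemma~\ref{lem:moments} are encoded by the function
\[
\Lambda(u)=1+\kappa\sum_{l\ge2}(l-1)\frac{u^l}{l!}
=1+\kappa\big(1+(u-1)e^u\big).
\]
We need three lemmas, which are proved in
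Appendices~\ref{app:Lambda}--\ref{app:higher}.

\begin{lemma}\label{lem:Lambda}
We have $\Lambda\ge1$ on $\mathbb R$, and $\Lambda(u)\le e^{0.49u^2}$ for
$u\ge0$. There is an absolute constant $c_*>0$ such that
$(\log\Lambda)''\ge c_*$ on $[-1/2,1]$.
\end{lemma}

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $2\le k\le n$ and $\alpha_k=\min\{6k/(n-1),\,0.99\}$. For all $m$ and all
real functions $g_1,\dots,g_k$ on $\{0,1\}^m$,
\[
|T_k(g_1,\dots,g_k)|\le\prod_{i=1}^kN_{\alpha_k}(g_i)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:higher}
Suppose that $\E H=0$ and $\E H^2\le8n$. Then $N_{\alpha_k}(H)\le50k$ for
$2\le k\le n$. Moreover, for an absolute constant $C$,
\[
|T_k(H)|\le(Ck)^{k/2}\,T_2(H)^{5/4}\qquad(3\le k\le n).
\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:higher} excludes the mechanism of Theorem~\ref{thm:few}, in which
$T_n$ outlasts $T_2$. For this it matters that $\alpha_k$ stays below $1$ even at
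$k=n$. That in turn rests on the numerical fact $1/(e-1)<e^{-1/2}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Put $\lambda=n\E h$, $H=nh-\lambda$ and $v=T_2(H)$. Since $0\le h\le1$,
\[
\E H=0,\qquad \E H^2\le n^2\E h=n\lambda,\qquad
0\le v\le\beta n\lambda\le\lambda .
\]
By~\eqref{eq:T2}, $v=0$ if and only if $h$ is constant. Recall that $s>1/e$.

\medskip\noindent\emph{Case 1: $\lambda>8$.}
Given $Z>m$, the number $Y$ of transmitters in slot $m+1$ has mean $\lambda$,
and $Y(Y-1)$ has mean $(1-1/n)(\lambda^2+v)$. The variance of $Y$ is therefore
at most $\lambda+v\le2\lambda$. By Chebyshev's inequality,
$\Succ(h)\le2\lambda/(\lambda-1)^2\le16/49<1/e$.

\medskip
From now on $\lambda\le8$. Then Lemma~\ref{lem:higher} applies, and
$|c_k(\lambda)|\le2(k+8)/k!$. Lemma~\ref{lem:expansion} gives
\begin{equation}\label{eq:local}
\Succ(h)\le c_0(\lambda)+c_2(\lambda)v+Kv^{5/4},\qquad
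K=\sum_{k\ge3}\frac{2(k+8)(Ck)^{k/2}}{k!}<\infty .
\end{equation}
Fix an absolute constant $0<\varepsilon\le10^{-3}$ with
$K\varepsilon^{1/4}\le1/40$.

\medskip\noindent\emph{Case 2: $\lambda\le8$ and $v\le\varepsilon$.}
The function $c_0(\lambda)=\lambda(1-\lambda/n)^{n-1}$ increases strictly up to
$c_0(1)=s$ and decreases strictly afterwards. If $\lambda\le3/2$, then for large
$n$
\[
c_2(\lambda)\le-\frac14\Big(1-\frac1n\Big)\Big(1-\frac3{2n}\Big)^{n-3}
\le-\frac1{20}.
\]
Hence $\Succ(h)\le c_0(\lambda)-v/40\le s$, and equality forces $\lambda=1$ and
$v=0$, that is, $h\equiv p$. If $\lambda>3/2$, then
$c_0(\lambda)\le c_0(3/2)\le0.34$ for large $n$, and~\eqref{eq:local} gives
$\Succ(h)\le0.34+11\varepsilon<1/e$.

\medskip\noindent\emph{Case 3: $\lambda\le8$ and $v>\varepsilon$.}
Here $o(1)$ denotes a quantity that tends to $0$ as $n\to\infty$, uniformly in
$m$ and $h$. We first show that only the linear part of $H$ matters. Define
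\[
r_j=\E[h\mid x_j=1]-\E[h\mid x_j=0],\qquad R=\sum_{j=1}^m r_j^2 .
\]
Since $\E[h\mid x_j=0]\le\lambda/(n-1)$, we have $r_j\in[-1/2,1]$. The linear
part of $H$ is $G=\sqrt{n-1}\sum_jr_j\chi(x_j)$. From
$(n-1)R=\E G^2\le8n$ we get $R\le9$. From~\eqref{eq:T2} we get
$\varepsilon<v\le\kappa R+8n\beta^2=\kappa R+o(1)$, so $R\ge\varepsilon$ for
large $n$.

Let
\[
\Phi(w)=\prod_{j=1}^m\Lambda(wr_j)=\sum_{k\ge0}\phi_kw^k .
\]
Expand $T_k(G)$ according to the number $l_j$ of factors that use slot $j$. By
Lemma~\ref{lem:moments}, for $k\le n$,
\[
\frac{T_k(G)}{k!}=\sum_{l_1+\dots+l_m=k}\ \prod_{j=1}^m
\frac{(r_j\sqrt{n-1})^{l_j}\,\tau_{l_j}}{l_j!}=(-1)^k\phi_k .
\]
Fix $k\ge2$. We have $N_{\alpha_k}(G)\le N_{\alpha_k}(H)\le50k$ and
$N_{\alpha_k}(H-G)\le8n\alpha_k^2=o(1)$. Replacing $H$ by $G$ one argument at a
time, Lemma~\ref{lem:hyper} gives $T_k(H)=T_k(G)+o(1)$. This also holds
trivially for $k=0,1$. Since
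$c_k(\lambda)=(-1)^k(\lambda-k)e^{-\lambda}/k!+o(1)$, for each fixed $k$ we
obtain
\begin{equation}\label{eq:termwise}
c_k(\lambda)T_k(H)=e^{-\lambda}(\lambda-k)\phi_k+o(1).
\end{equation}
For $k\ge2$, Lemmas~\ref{lem:Lambda}--\ref{lem:higher} give the bounds
\[
|c_k(\lambda)T_k(H)|\le\frac{2(k+8)(50k)^{k/2}}{k!}\quad(k\le n),\qquad
|\phi_k|\le2^{-k}\prod_j\Lambda(2|r_j|)\le e^{18}\,2^{-k}.
\]
The second uses that $\Lambda$ has nonnegative Taylor coefficients. The tails of
both series are thus uniformly small, and we may sum~\eqref{eq:termwise} over
$k$. With $\Psi(w)=-\lambda w+\log\Phi(w)$, this yields
\[
\Succ(h)=e^{-\lambda}\big(\lambda\Phi(1)-\Phi'(1)\big)+o(1)
=-\Psi'(1)\,e^{\Psi(1)}+o(1).
\]
By Lemma~\ref{lem:Lambda}, $\Psi''\ge c_*R\ge c_*\varepsilon$ on $[0,1]$. Writing
$u=-\Psi'(1)$, Taylor's theorem gives
$0=\Psi(0)\ge\Psi(1)+u+c_*\varepsilon/2$. Therefore
\[
\Succ(h)\le\max(u,0)\,e^{-u-c_*\varepsilon/2}+o(1)
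\le e^{-1-c_*\varepsilon/2}+o(1),
\]
which is less than $1/e$ for large $n$.
\end{proof}

The next corollary concerns policies that may depart from ALOHA in any number of
slots.

\begin{corollary}\label{cor:many}
There are absolute constants $n_0$ and $\varepsilon>0$ such that the following
hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $f$ is not ALOHA, then $F_f(t)>q^t$ at the first slot $t$ in which
they differ. In particular, no policy dominates ALOHA.
\item[(b)] Suppose that the law of a schedule under $f$ has a density $g$ with
respect to its law under ALOHA, and that $\E(g-1)^2\le\varepsilon/n$. Then
$F_f(t)\ge q^t$ for all $t$, and so $\E Z\ge1/s$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), let $h$ be the rule that $f$ uses in slot $t$. Theorem~\ref{thm:many}
gives $F_f(t)=q^{t-1}(1-\Succ(h))>q^t$.

For (b), take $\varepsilon$ and $K$ from the preceding proof. Let $g_t$ be the
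conditional expectation of $g$ given the first $t$ bits, and put $H=n(g_t-1)$.
Then $\E H=0$, $\E H^2\le\varepsilon n$ and $v=T_2(H)\le\varepsilon$. By
Lemma~\ref{lem:higher},
\[
\frac{F_f(t)}{q^t}=T_n(g_t)=\sum_{k=0}^n\binom nk n^{-k}T_k(H)
\ge1+\frac v4-Kv^{5/4}\ge1. \qedhere
\]
\end{proof}

For $3\le n\le18$, statement (b) fails for every $\varepsilon>0$, since $\delta$
in Theorem~\ref{thm:few} can be arbitrarily small.

\subsection{Three Devices: Minimizing the Failure Probability}

Let $F^*_n(t)$ be the minimum of $F_f(t)$ over all $n$-party policies. It is
attained by compactness. Concatenating independent schedules shows that
$F^*_n(t+t')\le F^*_n(t)F^*_n(t')$, so by Fekete's lemma the \emph{rate}
\[
\rho_n=\lim_{t\to\infty}F^*_n(t)^{-1/t}
\]
exists. The \emph{sunflower-free capacity} is $\mu=\limsup_t\Sun(t)^{1/t}$.

\begin{theorem}\label{thm:three}
For every $t\ge1$,
\[
\frac{2}{9\Sun(t)^2}\le F^*_3(t)\le\frac{(t+1)^2}{\Sun(t)^2},
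\]
and {\bf Sunflower Contention Resolution} satisfies the upper bound.
Consequently $\rho_3=\mu^2$.
\end{theorem}
\begin{proof}
Represent a schedule by its set of idle slots in $[t]$. Call three sets, not
necessarily distinct, \emph{bad} if no point lies in exactly two of them. Then
$Z>t$ if and only if the three idle sets are bad. Also, three sets are bad if
and only if their pairwise intersections are equal.

Splitting a largest sunflower-free family by cardinality shows that the family
used by the protocol has $M\ge\Sun(t)/(t+1)$ members. Three distinct members are
not bad. Nor is $I,I,J$ with $I\ne J$, because $|I|=|J|$ implies that
$I\setminus J$ is nonempty. The protocol thus fails only if all three devices
draw the same set, which has probability $M^{-2}$.

For the lower bound we use the standard deletion method. Draw $N=3\Sun(t)$
independent idle sets from an optimal policy. In some outcome, at most
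$\binom N3F^*_3(t)$ triples of indices are bad. Delete one index from each such
triple. In the remaining list no set occurs three times, and the distinct sets
form a sunflower-free family. Hence
$N-N^3F^*_3(t)/6\le2\Sun(t)$, which rearranges to the claim.
\end{proof}

Deuber, Erd\H{o}s, Gunderson, Kostochka and Meyer~\cite{DEGKM} proved that
$\mu\ge1.551$, and Naslund and Sawin~\cite{NS} proved that $\mu\le3/2^{2/3}$.
See~\cite{AN,Friends} for more recent work on sunflower-free families. Any
improved bound on $\mu$ carries over to $\rho_3$, and conversely. The proof of
the following corollary is in Appendix~\ref{app:three}.

\begin{corollary}\label{cor:three}
We have $2.405<\rho_3<3.572$. In contrast, $\rho_n\le2$ for all even $n$, and
$\rho_n<2.4$ for all odd $n\ge7$.
\end{corollary}

\section{Conclusion}

Two devices gain nothing from their histories when seeking a first success. We
showed that $3$ to $18$ devices can use their histories to dominate ALOHA, and
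that sufficiently many devices cannot. For three devices, the best failure rate
is the square of the sunflower-free capacity.

We have not determined what happens for $19\le n<n_0$. The number $18$ is only
the limit of our parity argument, and the value of $n_0$ implicit in our proof is
very large. Corollary~\ref{cor:many} also leaves open whether ALOHA minimizes
$\E Z$ for large $n$, since a policy far from ALOHA might repay an early loss
with later gains. Finally, we do not know whether $\rho_5<\rho_3$.

\newpage
\begin{appendices}

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:Lambda} --- The Function $\Lambda$}
\label{app:Lambda}

\begin{proof}
Since $\Lambda'(u)=\kappa ue^u$, the minimum of $\Lambda$ is $\Lambda(0)=1$. Let
$\gamma=0.98$. We have $u\le\gamma u^2/2+1/(2\gamma)$ and
$\kappa e^{1/(2\gamma)}\le0.585\cdot1.666<\gamma$. Thus
$\Lambda'(u)\le\gamma ue^{\gamma u^2/2}$ for $u\ge0$, and integration gives
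$\Lambda(u)\le e^{0.49u^2}$. Finally,
\[
(\log\Lambda)''(u)=\frac{\kappa e^u}{\Lambda(u)^2}
\big[(1+\kappa)(1+u)-\kappa e^u\big].
\]
The bracket is concave in $u$ and positive at $u=-1/2$ and $u=1$. So the right
side is positive and continuous on the compact set where $u\in[-1/2,1]$ and
$\kappa\in[1/2,0.585]$. Let $c_*$ be its minimum there.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyper} --- Hypercontractivity}
\label{app:hyper}

We use the following theorem of Banach~\cite{Banach}. If $B$ is a symmetric
$k$-linear form on a real Hilbert space and $|B(\xi,\dots,\xi)|\le\|\xi\|^k$ for
all $\xi$, then $|B(\xi_1,\dots,\xi_k)|\le\prod_i\|\xi_i\|$ for all
$\xi_1,\dots,\xi_k$.

\begin{proof}
For $\xi_i=(a_i,b_i)\in\mathbb R^2$, define the symmetric $k$-linear form
\[
B_k(\xi_1,\dots,\xi_k)=\sum_{J\subseteq[k]}\big|\tau_{|J|}\big|
\prod_{i\in J}b_i\prod_{i\notin J}a_i .
\]
We claim that, both for $\alpha=6k/(n-1)$ and for $\alpha=0.99$,
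\begin{equation}\label{eq:twopoint}
|B_k(\xi_1,\dots,\xi_k)|\le\prod_{i=1}^k(a_i^2+\alpha b_i^2)^{1/2}.
\end{equation}
By Banach's theorem we may take all $\xi_i$ equal. The coefficients are
nonnegative, so by homogeneity and continuity we may take
$\xi_i=(1,y\sqrt{n-1})$ with $y\ge0$. The claim becomes
\begin{equation}\label{eq:Q}
Q_k(y):=1+\kappa\sum_{l=2}^k\binom kl(l-1)y^l
\le\big(1+\alpha(n-1)y^2\big)^{k/2}.
\end{equation}
Comparing coefficients shows that $Q_k(y)\le\Lambda(ky)$ and
$Q_k(y)\le(1+2y)^k$.

First let $\alpha=6k/(n-1)$. If $ky\le1$, then the identity
$\sum_{l\ge2}(l-1)/l!=1$ and Bernoulli's inequality give
\[
Q_k(y)\le1+\kappa k^2y^2\le1+3k^2y^2\le(1+6ky^2)^{k/2}.
\]
If $ky\ge1$, then $(1+2y)^2\le1+(4k+4)y^2\le1+6ky^2$. So~\eqref{eq:Q} holds.

Next let $\alpha=0.99$. It is enough to prove~\eqref{eq:twopoint} for $k=n$,
since we can then set $\xi_i=(1,0)$ for $i>k$. Put $u=ny$. If $u\ge8$, then
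\[
(1+2y)^2\le1+(n/2+4)y^2\le1+\alpha(n-1)y^2 .
\]
If $u\le8$, then $\alpha(n-1)y^2\le64/n$. Using $\log(1+z)\ge z(1-z/2)$ and
Lemma~\ref{lem:Lambda}, for large $n$ we obtain
\[
\frac n2\log\big(1+\alpha(n-1)y^2\big)
\ge0.495\Big(1-\frac1n\Big)\Big(1-\frac{32}n\Big)u^2
\ge0.49u^2\ge\log Q_n(y).
\]
This proves~\eqref{eq:twopoint}.

We now prove the lemma by induction on $m$, with $\alpha=\alpha_k$. The case
$m=0$ is trivial. Write $g_i=g_i^0+g_i^1\chi(x_m)$, where $g_i^0$ and $g_i^1$
depend on the first $m-1$ bits. Put $a_i=N_\alpha(g_i^0)^{1/2}$ and
$b_i=N_\alpha(g_i^1)^{1/2}$, so that $N_\alpha(g_i)=a_i^2+\alpha b_i^2$. By
multiplicativity,
\[
T_k(g_1,\dots,g_k)=\sum_{\sigma\in\{0,1\}^k}
\tau_{\sigma_1+\dots+\sigma_k}\,T_k(g_1^{\sigma_1},\dots,g_k^{\sigma_k}).
\]
By the induction hypothesis, the absolute value of this sum is at most
$B_k\big((a_1,b_1),\dots,(a_k,b_k)\big)$. Now apply~\eqref{eq:twopoint}.
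\end{proof}

\subsection{Proof of Lemma~\ref{lem:higher} --- Higher Correlations}
\label{app:higher}

\begin{proof}
Since $\hat H(\emptyset)=0$, we have $N_\eta(H)\le8n\eta$ whenever
$0<\eta\le1$. In particular, $N_{\alpha_k}(H)\le8n\alpha_k\le50k$.

Let $k\ge3$ and $\theta=5/(2k)$, and define $\eta$ by
$\alpha_k=\beta^\theta\eta^{1-\theta}$. As $\alpha_k/\beta\le6k/\kappa\le12k$,
\[
\eta=\alpha_k(\alpha_k/\beta)^{\theta/(1-\theta)}\le\alpha_kd_k,
\qquad\text{where } d_k=(12k)^{5/(2k-5)}.
\]
The sequence $d_k$ does not depend on $n$ and tends to $1$. Let $D=\sup_k d_k$,
and choose $k_0$ such that $0.99\,d_k\le1$ for all $k\ge k_0$. For $k\ge k_0$ we
then have $\eta\le1$. For $k<k_0$ we have $\eta\le6k_0D/(n-1)\le1$ once $n$ is
large. In both cases $N_\eta(H)\le8n\alpha_kD\le50Dk$. H\"older's inequality
and~\eqref{eq:T2} give
\[
N_{\alpha_k}(H)\le N_\beta(H)^\theta N_\eta(H)^{1-\theta}
\le50Dk\cdot T_2(H)^\theta .
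\]
Raise this to the power $k/2$ and apply Lemma~\ref{lem:hyper}. The result
follows with $C=50D$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:three} --- Other Numbers of Devices}
\label{app:three}

\begin{proof}
The bounds on $\rho_3$ follow from Theorem~\ref{thm:three} and
$1.551\le\mu\le3/2^{2/3}$. In the rest of the proof we identify a schedule with
its set of transmission slots in $[t]$.

If $n$ is even, split the devices into two halves, as is usual for locally thin
families~\cite{AFK}. The unions of the schedules of the two halves are i.i.d.,
so they coincide with probability at least $2^{-t}$. In that event no slot has
exactly one transmitter. Hence $\rho_n\le2$.

Next we show that, for all $n\ge2$,
\begin{equation}\label{eq:step}
\rho_{n+1}\le\rho_n(2\rho_n)^{1/n}.
\end{equation}
Fix a distribution of schedules. For $W\subseteq[t]$, let $P_W$ be the
probability that $n$ independent schedules have union $W$ and produce no
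success. A single schedule is contained in $W$ with probability at least
$P_W^{1/n}$, and adding such a schedule creates no success. By convexity, $n+1$
devices therefore fail with probability at least
\[
\sum_WP_W^{1+1/n}\ge2^{-t/n}\Big(\sum_WP_W\Big)^{1+1/n}
\ge2^{-t/n}F_n^*(t)^{1+1/n}.
\]
This proves~\eqref{eq:step}, which gives $\rho_n\le2\cdot4^{1/8}<2.38$ for odd
$n\ge9$.

For $n=7$ we need a better bound on $\rho_6$. Let $a=1.085$ and $b=0.885$, and
let $z$ be the random variable with mean zero and values in $\{a,-b\}$. Its
moments satisfy $M_0=1$, $M_1=0$ and $M_{k+2}=(a-b)M_{k+1}+abM_k$. To three
decimals, $M_2,\dots,M_6$ are $0.960,\,0.192,\,0.960,\,0.376,\,0.998$, so all of
them lie in $[0,1]$. Let $z_1,\dots,z_t$ be independent copies of $z$. For a
schedule $x$ drawn from a policy $f$, put $P=\E_x\prod_{j\in x}z_j$. If $Y_j$
denotes the number of six independent schedules that contain $j$, then
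\[
\E P^6=\E\prod_{j=1}^tM_{Y_j}\le F_f(t).
\]
Define $\psi(a)=(1+b)/b$ and $\psi(-b)=(a-1)/a$. Then
$\E\psi(z)=\E[z\psi(z)]=1$, and so $\E\big[P\prod_j\psi(z_j)\big]=1$. By
H\"older's inequality, $\E P^6\ge\big(\E\psi(z)^{6/5}\big)^{-5t}$. Direct
evaluation gives $\E\psi(z)^{6/5}<1.1391$, whence $\rho_6<1.918$.
By~\eqref{eq:step}, $\rho_7<1.918\cdot3.836^{1/6}<2.4$.
\end{proof}

\end{appendices}
\end{document}
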